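\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\def\vdelta{{\bm{\delta}}}
\def\vn{{\bm{n}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vz{{\bm{z}}}
\def\E{\mathbb{E}}

\begin{document}

\begin{frontmatter}
\title{Comment on the Mean Squared Error of Adversarial Objectives with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transfer attack uses the loss of one model in place of the expected loss of an
unknown model. Kim, Park and Lee proved that, under an invariance assumption,
averaging the loss over additive noise does not increase the mean squared error of
this substitute. We derive their theorem in one line, with its exact remainder,
using no inequality except that a square is nonnegative. This is simpler than the
original proof. However, it rests on a known identity of Krogh and Vedelsby, and it
matches rather than beats the classical convexity argument for ensembles. We show
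that the theorem in turn implies the scalar inequality used to prove it, and we give
two examples that mark the limits of its assumption and its conclusion.
\end{abstract}
\end{frontmatter}

Let $\vx$ be an input with one-hot label $\vy$, and let $\mathcal{L}$ be a real-valued
loss. An adversarial attack \cite{szegedy,goodfellow} seeks a point $\vz=\vx+\vdelta$,
with $\|\vdelta\|\leq\epsilon$, at which the loss is large. Let the classifier $h$ be
drawn from a distribution on a hypothesis space $\mathcal{H}$, and write $\E$ for the
expectation over $h$. The transferability of $\vz$, which we take to be finite, and its
estimate from one source model are
\begin{equation}
f(\vz):=\E\big[\mathcal{L}(h(\vz),\vy)\big],\qquad
\hat f(\vz):=\mathcal{L}(h(\vz),\vy).
\end{equation}
An attacker may also average over noisy copies of the input, as in \cite{wu}. For noises
$\vn_1,\dots,\vn_M$ sampled from a distribution $\mathcal{N}$, and weights
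$\alpha_m\geq0$ that sum to one, the estimate becomes
\begin{equation}
\bar f(\vz):=\sum_{m=1}^M\alpha_m f_m(\vz),\qquad
f_m(\vz):=\mathcal{L}(h(\vz+\vn_m),\vy).
\end{equation}

Now, we prove the theorem of Kim, Park and Lee \cite{kim}: the mean squared error of
$\bar f$ is at most that of $\hat f$. The point $\vz$, the noises and the weights are
arbitrary but fixed, so only $h$ is random. Omitting the argument $\vz$, put
\begin{equation*}
\hat\varepsilon=\hat f-f,\qquad \varepsilon_m=f_m-f,\qquad
\bar\varepsilon=\bar f-f=\sum_{m}\alpha_m\varepsilon_m .
\end{equation*}
Our assumption is the identity from which the calculation in \cite{kim} starts, namely
\begin{equation}\label{eq:assumption}
\E\big[g(h(\vz+\vn_m),\vy)\big]=\E\big[g(h(\vz),\vy)\big]
\end{equation}
for every $m$ and every measurable $g\geq0$. We need it only for
$g=(\mathcal{L}-f(\vz))^2$, where it reads $\E[\varepsilon_m^2]=\E[\hat\varepsilon^2]$.

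Then, the whole proof is
\begin{equation}\label{eq:proof}
\E[\bar\varepsilon^2]
\leq\E\Big[\bar\varepsilon^2+\sum_{m}\alpha_m(\varepsilon_m-\bar\varepsilon)^2\Big]
=\E\Big[\sum_{m}\alpha_m\varepsilon_m^2\Big]
=\E[\hat\varepsilon^2].
\end{equation}
The first step adds squares. The second expands them, and the terms containing
$\bar\varepsilon$ cancel as
$\bar\varepsilon^2-2\bar\varepsilon^2+\bar\varepsilon^2=0$. The third is the assumption.
All three integrands are nonnegative, so infinite expectations need no separate
treatment. Thus,
\begin{equation}\label{eq:main}
\E\big[(\bar f(\vx+\vdelta)-f(\vx+\vdelta))^2\big]
\leq\E\big[(\hat f(\vx+\vdelta)-f(\vx+\vdelta))^2\big],
\end{equation}
which is the theorem. When the right side is finite, Equation~(\ref{eq:proof}) also
shows that the two sides differ by exactly $\sum_m\alpha_m\E[(f_m-\bar f)^2]$. The
inequality is then strict unless all $f_m$ with $\alpha_m>0$ agree almost surely.

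The proof in \cite{kim} expands $\bar\varepsilon^2$ over pairs of noises, applies the
Cauchy--Schwarz inequality to each pair, introduces correlation coefficients, and
reassembles the double sum. Equation~(\ref{eq:proof}) needs none of these steps, but its
idea is not new. The middle equality is the ambiguity decomposition of Krogh and Vedelsby
\cite{krogh}, which Kimura \cite{kimura} applied to test-time augmentation. Chen, Dobriban
and Lee \cite{chen} proved variance reduction for averages over a group that preserves the
data distribution. The shortest earlier argument we know is the one for ensembles of
identically distributed predictors, reviewed by Mattei and Garreau
\cite[Section~3.1]{mattei}. In our notation, it takes expectations in Jensen's inequality
\begin{equation}\label{eq:jensen}
\Big(\sum_m\alpha_m a_m\Big)^2\leq\sum_m\alpha_m a_m^2
\end{equation}
with $a_m=\varepsilon_m$. Equation~(\ref{eq:proof}) verifies this inequality instead of
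quoting it, and we have not found a strictly simpler argument.

There is little left to remove, because the theorem contains
Equation~(\ref{eq:jensen}). To see this, note that any positive function $u$ is the
cross-entropy loss of the binary classifier $h=(e^{-u},1-e^{-u})$ with $\vy=(1,0)$, so we
may specify models by their losses. Given real numbers $a_1,\dots,a_M$, let $a(t)$ be
their $M$-periodic piecewise linear interpolation, with $a(m)=a_m$, and take
$c>\max_m|a_m|$. Draw $\sigma\in\{-1,1\}$ and $j\in\{1,\dots,M\}$ independently and
uniformly, and set
\begin{equation*}
u(t)=c+\sigma\,a(t+j).
\end{equation*}
Integer shifts preserve the distribution of $u$, so Equation~(\ref{eq:assumption}) holds
for $\vn_m=m$. At $t=0$, with equal weights, we have $f=c$,
$\hat\varepsilon=\sigma a_j$ and $\bar\varepsilon=\frac{\sigma}{M}\sum_m a_m$. Hence
Equation~(\ref{eq:main}) is exactly Equation~(\ref{eq:jensen}) with equal weights.
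Repeating entries gives rational weights, and continuity gives all weights.

Next, we explain why Equation~(\ref{eq:assumption}) is taken as the assumption. In
\cite{kim} it is presented as a consequence of $\mathcal{H}$ being closed under
$h\mapsto h(\cdot+\vn)$. This is valid for the uniform distribution on a finite set of
models defined on $\mathbb{R}^d$, since each shift is injective and therefore permutes the
set. For general distributions, closure does not even imply Equation~(\ref{eq:main}).
Consider the losses
\begin{equation*}
u_\pm(t)=2\pm\cos\pi t,\qquad \Pr(u_+)=\tfrac34,\quad\Pr(u_-)=\tfrac14,
\end{equation*}
with noise uniform on $\{-1,1\}$. Every noise exchanges the two models, so closure holds.
At $t=0$ we have $f=5/2$, while $(\hat f,\bar f)$ equals $(3,1)$ for $u_+$ and $(1,3)$ for
$u_-$. Therefore $\E[\bar\varepsilon^2]=7/4>3/4=\E[\hat\varepsilon^2]$.

Finally, \cite{kim} interprets Equation~(\ref{eq:main}) as saying that maximizers of
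$\bar f$ tend to transfer better. This does not follow, because a maximizer depends on
$h$, whereas $\vz$ above is fixed. For a counterexample, take inputs
$(s,t)\in[-1,1]\times\mathbb{R}$, with $\vx=(0,0)$ and $\|\vdelta\|_\infty\leq1$, and three
equally likely positive losses
\begin{equation*}
u_0=6+3s,\qquad u_\pm=6-s\pm2(1+s)\cos\pi t .
\end{equation*}
Use two independent noises, uniform on $\{(0,0),(0,1)\}$, with equal weights. Each noise
permutes the three models, so Equation~(\ref{eq:assumption}) holds at every point. Here
$f=6+s/3$ and $\max_{|t|\leq1}u_\pm=8+s$. Thus, for each source model, every maximizer of
$\hat f$ has $s=1$ and also maximizes $f$. On the other hand, with probability
$\frac23\cdot\frac12=\frac13$ the source model is $u_+$ or $u_-$ and the two noises
differ. In that case $\bar f=6-s$, so every maximizer of $\bar f$ has $s=-1$ and
\emph{minimizes} $f$. The guarantee is therefore the bound on the mean squared error at
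each fixed perturbation, and Equation~(\ref{eq:proof}) proves that bound in full.

\end{document}
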